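# The Price of Two-Stage Descriptions in Compression and Density Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A two-stage description names a member of a family of probability distributions and then uses that member to encode the data. Its length is compared with that of an arbitrary code. For every family and every code, there is a countable list of members whose two-stage redundancy at each member is at most $D+\log(1+D)+2$ nats, where $D$ is the redundancy of the given code at that member. Hence two-stage codes come within $\log(1+C)+2$ of the minimax redundancy $C$, and for some memoryless families they cannot come closer than $\log(1+C)-1$. A second list has excess length of order $\log^2(2+D)$, and the member that minimizes its total description length has Bhattacharyya risk of order $1+D$. For general families the squared logarithm is necessary for this guarantee. The upper bounds need no independence, smoothness, or entropy condition. The lists are drawn from the family and may depend on the sample size, and no efficient construction is claimed.**

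*Index Terms*—**Minimum description length, minimum message length, two-stage codes, universal data compression, minimax redundancy, density estimation, index of resolvability.**

## I. Introduction

The description-length principles of Rissanen [1] and of Wallace and Boulton [2] began with descriptions in two stages. A probability law is named, and the data are then encoded with it. Barron and Cover [3] showed that an index of resolvability bounds both the redundancy of the shortest such description and, under a further condition, the error of the law that it names. Later work on universal coding has favored one-stage codes such as Bayes mixtures, which are shorter but name no law [4], [5].

Two questions are basic to the original idea. How much longer must a description be if it is to name a law? And can a description that is nearly as short as possible name an accurate law? This paper answers both for arbitrary families of distributions.

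Let $X$ denote the whole of the data and let $\mathcal F$ be a family of probability densities for $X$. Given a countable list $\Gamma\subset\mathcal F$ with lengths satisfying Kraft's inequality $\sum_q e^{-L(q)}\le1$, the two-stage description length is

$$B(X)=\min_{q\in\Gamma}\Big(L(q)+\log\frac1{q(X)}\Big),\tag{1.1}$$

and the minimizing density $\hat p$ is the minimum complexity estimate. Logarithms are natural. The redundancy at $p$ is

$$\Delta(p)=E_p\Big(B(X)-\log\frac1{p(X)}\Big).\tag{1.2}$$

An arbitrary code corresponds to a probability density $m$, which need not belong to $\mathcal F$ or be a mixture of its members. Its redundancy at $p$ is the relative entropy $D=D(p\|m)$.

The first result (Theorem 1) is that for every $\mathcal F$ and $m$ there is one list with

$$\Delta(p)\le D+\log(1+D)+2\qquad\text{for all }p\in\mathcal F.\tag{1.3}$$

Thus the minimax redundancy $T$ of two-stage codes and the minimax redundancy $C$ of all codes satisfy

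$$C\le T\le C+\log(1+C)+2.\tag{1.4}$$

For every sample size and every $C>0$, some family of memoryless sources comes within three nats of the upper bound (Theorem 2).

The bound (1.3) holds for any list whose average description length under $m$ cannot be reduced by adding one candidate. In particular it holds for the strict minimum message-length code of Wallace and Boulton [6], whenever that code exists and has finite average excess length. That code is designed for an average over a prior, yet it is nearly as short as the Bayes mixture at every member of the family.

The second question is more delicate. The rate theorem of [3] assumes that $\sum_q e^{-\alpha L(q)}$ is bounded for some $\alpha<1$. This is usually arranged by multiplying the lengths by a constant greater than one, which lengthens the first stage by a fixed fraction. Zhang [7] showed that Kraft's inequality alone does not give the rate of the resolvability. See [5] and [8] for discussion of this gap between the coding principle and its statistical theory.

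We close the gap by the choice of the list, leaving the criterion (1.1) unchanged. Let $d_B(p,q)=-2\log\int\sqrt{pq}$ be the Bhattacharyya divergence. For every $\mathcal F$ and $m$ there is a list such that, for all $p\in\mathcal F$,

$$\Delta(p)\le D+c\log^2(2+D),\qquad E_pL(\hat p)+E_p\,d_B(p,\hat p)\le c(1+D),\tag{1.5}$$

where $c$ is an absolute constant (Theorem 3 and its corollary). For $n$ independent and identically distributed observations, the squared Hellinger risk is then at most $c(1+D)/n$.

If the risk need only be of the worst-case order $1+C$, redundancy $C+O(\log(2+C))$ is enough. If it must follow $D(p\|m)$ at every $p$, as in (1.5), then the squared logarithm is necessary for some families (Theorem 4). So in the worst case naming a law costs a logarithm of the redundancy, and naming it with adaptive accuracy costs the square of that logarithm.

Several earlier results are close to (1.3).

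- For regular families of fixed dimension $d$, two-stage codes come within a constant of one-stage codes [5]. The analysis of Wallace and Freeman [9], [10] puts the average excess at about $\frac12\log d$.
- For $n$ letters from a finite alphabet, Ryabko [11] showed that any predictor is matched within $O(\log n)$, on any family of processes, by a countable mixture of members. His greedy covering argument in essence builds a two-stage code, and we reuse it in Lemma 1.
- Vereshchagin and Vitányi [12] compare two-stage descriptions of individual strings, with precision logarithmic in the length of the string.
- The channel simulation theorems of Harsha *et al.* [13] and of Li and El Gamal [14] give a bound of the form (1.3) on the average under a prior, when $m$ is the Bayes mixture.

By comparison, (1.3) holds at every member for one nonrandom list. It has the best coefficient of the logarithm and involves neither the sample size nor the alphabet. We know of no earlier counterpart of (1.5) or its converse.

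Section II gives an informal example and Section III the definitions. Saturated lists are introduced in Section IV, and examples follow in Section V. The theorems are stated in Section VI and proved in Section VII and the Appendix. Regression and lossy coding are discussed in Section VIII.

## II. An Informal Example

Let $X$ be normal in $R^d$ with unknown mean $\theta$ and identity covariance. Suppose $d$ is large and $\|\theta\|^2$ is about $d$, so that each parameter is about as large as the noise. This is the usual situation near the cutoff in a nonparametric problem. The mixture over a standard normal prior is $m=N(0,2I)$, with redundancy

$$D(p_\theta\|m)=\frac d2\log2+\frac{\|\theta\|^2-d}{4}\approx0.35\,d.\tag{2.1}$$

The resolvability argument bounds $\Delta(p_\theta)$ by using one candidate mean $\theta'$, chosen in advance to be near $\theta$. The bound is $L(\theta')+\|\theta-\theta'\|^2/2$. By the rate-distortion bound for the normal prior, its average is at least $0.5\,d$ for every list. This suggests that two-stage descriptions waste a fixed fraction of the redundancy.

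They need not, because the candidate is chosen after the data are seen. In a good list, a candidate may happen to fit the noise well enough to recover much of the cost of its name. In this example Theorem 1 gives a list whose redundancy exceeds (2.1) by at most $\frac12\log d+O(1)$.

The same effect endangers estimation. In a rich family, many complex candidates, each far from $p$, can jointly imitate $p$. For most samples one of them fits by accident well enough to be selected. Our remedy treats the complex candidates together as a code, imitates that code with simpler candidates, and gives the simpler ones a small advantage in length. These may in turn imitate still simpler laws, so the step is repeated. There are about $\log D$ scales of complexity, and each needs an advantage of about $\log D$ nats. This is the source of the squared logarithm.

## III. Some Preliminaries

The data $X$ take values in a measurable space with a sigma-finite measure $\nu$. The family $\mathcal F$ is any nonempty set of probability densities with respect to $\nu$. Capital letters $P$ and $M$ denote the distributions with densities $p$ and $m$. We write $y^+=\max(y,0)$ and $\log^+y=(\log y)^+$.

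*Definition:* A *list* in $\mathcal F$ is a countable collection of entries $(q_i,L_i)$ with $q_i\in\mathcal F$ and $\sum_ie^{-L_i}\le1$. The *weight* of an entry is $e^{-L_i}$. The *envelope* of the list is

$$g(x)=\sup_ie^{-L_i}q_i(x).\tag{3.1}$$

The sum of the terms in (3.1) has integral at most one. Hence $\int g\le1$, and for a nonempty list the supremum is attained almost everywhere. The estimate $\hat p$ and its length $\hat L$ are those of the first entry that attains it. Repeated densities are allowed for convenience, since all but the shortest entry for each could be deleted.

### A. Coding Interpretation

The two-stage length is $B=\log1/g$. The pointwise redundancy is

$$Z_p=\log\frac{p(X)}{g(X)},\tag{3.2}$$

where the ratio is taken to be zero if $p(X)=0$. Thus $\Delta(p)=E_pZ_p$. Redundancies here are totals and are not divided by the sample size. Rounding the two stages to whole bits would add at most two bits and is ignored.

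Since $\log^+u\le u/e$, any $h\ge0$ with $\int h\le1$ satisfies

$$E_p\log^+(h/p)\le1/e.\tag{3.3}$$

So $\Delta(p)$ is well defined, possibly as $+\infty$. The two minimax redundancies are

$$C(\mathcal F)=\inf_m\sup_{p\in\mathcal F}D(p\|m),\qquad T(\mathcal F)=\inf_{\text{lists in }\mathcal F}\ \sup_{p\in\mathcal F}\Delta(p).\tag{3.4}$$

The first is the quantity identified with a channel capacity by the redundancy-capacity theorem [15]. Every envelope lies below a probability density, so $C\le T$. The restriction of the candidates to $\mathcal F$ is what makes the first stage an estimate. Without it, the single candidate $m$ would do.

### B. Statistical Interpretation

Suppose $X$ consists of $n$ independent letters, and $p$ and $q$ are products of the marginal densities $p_1$ and $q_1$. With $d_H^2(p_1,q_1)=\int(\sqrt{p_1}-\sqrt{q_1})^2$,

$$d_B(p,q)=-2n\log\big(1-\tfrac12d_H^2(p_1,q_1)\big)\ge n\,d_H^2(p_1,q_1).\tag{3.5}$$

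The following inequality descends from [3]. Versions appear in [7], [16], and [17].

*Proposition 1:* For any list and any $p$ with $\Delta(p)<\infty$,

$$E_p\,d_B(p,\hat p)\le\Delta(p)+E_p\hat L.\tag{3.6}$$

*Proof:* Let $A_i=\int\sqrt{pq_i}$. Since $g(X)>0$ almost surely, entries with $A_i=0$ are almost surely not selected. Over the other entries, the sum of $e^{-L_i}A_i^{-1}\sqrt{q_i(X)/p(X)}$ has expectation at most one. The selected term equals $\exp\{(d_B(p,\hat p)-\hat L-Z_p)/2\}$. Keep only this term and apply Jensen's inequality. □

## IV. Saturated Lists

Suppose the data have density $m$, and a candidate $p$ is added to a list with weight $s$. The average description length falls by $E_m\log^+(sp/g)$, while restoring Kraft's inequality costs at most $s$.

*Definition:* A list in $\mathcal F$ is *$\kappa$-saturated* for $m$ if

$$E_m\log^+\frac{s\,p(X)}{g(X)}\le\kappa s\qquad\text{for all }p\in\mathcal F\text{ and }s>0.\tag{4.1}$$

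Equivalently,

$$E_m(Z_p-z)^+\le\kappa e^{-z}\qquad\text{for all }p\in\mathcal F\text{ and real }z.\tag{4.2}$$

*Proposition 2:* If a list minimizes $E_m\log(m/g)$ among all lists in $\mathcal F$, and the minimum is finite, then the list is $1$-saturated for $m$.

*Proof:* Add $p$ with weight $s$ and divide all weights by $1+s$. The new envelope is $\max(g,sp)/(1+s)$. Optimality gives $E_m\log^+(sp/g)\le\log(1+s)\le s$. □

When $m$ is a Bayes mixture, such a minimizer is a strict minimum message-length code. A minimizer need not exist, and finding one is NP-hard in general [18]. Nearly saturated lists always exist.

*Proposition 3:* For every $\mathcal F$, every probability density $m$, and every $\kappa>1$, there is a list in $\mathcal F$ that is $\kappa$-saturated for $m$.

*Proof:* Assume first that some list has $E_m\log(m/g)<\infty$. Consider countable weighted collections of members of $\mathcal F$ with any finite total weight $W>0$, and set

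$$\Psi=E_m\log(m/g)+W.\tag{4.3}$$

Since $\int g\le W$, Jensen's inequality gives $\Psi\ge W-\log W\ge1$. So the infimum $\Psi^*$ is finite. Dividing the weights by $W$ lowers $\Psi$ by $W-1-\log W$. Hence, with $\epsilon=\kappa-1-\log\kappa>0$,

$$\Psi\le\Psi^*+\epsilon\quad\text{implies}\quad W\le\kappa.\tag{4.4}$$

Start from a collection with $\Psi\le\Psi^*+\epsilon$, and let $g_t$ be the envelope after $t$ additions. Adding $p$ with weight $s$ lowers $\Psi$ by $E_m\log^+(sp/g_t)-s$. Let $\gamma_t$ be the supremum of this gain over $p$ and $s$. It is at most $\epsilon$. If $\gamma_t\le0$, stop. Otherwise make an addition with gain at least $\gamma_t/2$.

The gains sum to at most $\epsilon$, so either the process stops or $\gamma_t\to0$. By (4.4) the final collection has total weight at most $\kappa$. Its envelope $g$ is at least every $g_t$, so $E_m\log^+(sp/g)\le s$ for all $p$ and $s$. Dividing the weights by $\kappa$ gives a $\kappa$-saturated list.

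For the general case, choose $p_1,p_2,\ldots$ in $\mathcal F$ so that $S=\bigcup_i\{p_i>0\}$ has the largest $M$-probability possible for a countable subfamily. Every $p\in\mathcal F$ vanishes $M$-almost everywhere outside $S$, so only $S$ contributes to (4.1). We may assume $M(S)>0$. Let $g^\circ=\sup_i2^{-i}p_i$, and partition $S$ into

$$A_0=S\cap\{m\le t_0g^\circ\},\qquad A_i=S\cap\{t_{i-1}g^\circ<m\le t_ig^\circ\}.$$

Take $t_0$ so large, and let $t_i$ increase to infinity so fast, that $\sigma=\sum_i\sqrt{M(A_i)}\le\kappa^{1/3}$. Discard cells of probability zero.

The conditional density of $m$ on $A_i$ is bounded by a multiple of $g^\circ$. So the first part gives a list that is $\kappa^{1/3}$-saturated for it. Multiply the weights of that list by $\sqrt{M(A_i)}/\sigma$, and merge the lists. Kraft's inequality holds, and

$$E_m\log^+\frac{sp}g\le\sum_iM(A_i)\,\kappa^{1/3}\frac{s\sigma}{\sqrt{M(A_i)}}=\kappa^{1/3}\sigma^2s\le\kappa s.\qquad\square$$

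*Remarks:* The proof uses only that the candidates are nonnegative and have integral at most one.

If the maximum in (3.1) is replaced by a mixture, the corresponding optimality condition is $E_m(p/g)\le1$. This is known from log-optimal portfolios [19] and the reverse information projection [20], [21]. It implies that the redundancy of $g$ is at most $D(p\|m)$. Saturation is a weak form of that condition, in which the ratio $p/g$ has a tail of order $1/t$ but need not have a finite mean. The difference produces the logarithm in (1.3).

## V. Examples of the Price

We illustrate the bounds before stating them in full.

*Case 1) A parametric family.* Take $n$ observations from $N(\theta,I)$ in $R^d$, and let $m$ be the mixture over a standard normal prior. Under $p_\theta$, the variance of $\log(p_\theta/m)$ is

$$\sigma^2=\frac{dn^2}{2(n+1)^2}+\frac{n\|\theta\|^2}{(n+1)^2}\le\frac d2+\frac{\|\theta\|^2}n.\tag{5.1}$$

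Theorem 1 bounds the excess of a saturated list by $\log(1+\sigma)+4$. This is $\frac12\log d+O(1)$ whenever $\|\theta\|^2\le nd$. The order found on the average in [9], [10] therefore holds at each such parameter, for all $n$ and $d$. The example of Section II is the case $n=1$.

*Case 2) A nonparametric family.* For log-densities in a Sobolev ball of order $r$ on the unit interval, [3, Section VI] gives $C=O(n^{1/(2r+1)})$. By (1.4), two-stage codes attain the exact minimax redundancy, whatever its constant, to within $(\log n)/(2r+1)+O(1)$. By the corollary to Theorem 3, a list with excess $O(\log n)$ also has squared Hellinger risk $O(n^{-2r/(2r+1)})$.

*Case 3) Dependent data.* For binary renewal processes, $C$ is of order $\sqrt n$ [22]. Naming one renewal process and encoding with it raises the minimax redundancy by at most $\frac12\log n+O(1)$.

*Case 4) A list that satisfies only Kraft's inequality.* Let marginal densities $q_1$ be given with lengths $L(q_1)$. The index of resolvability is

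$$R_n(p_1)=\inf_{q_1}\big(L(q_1)/n+D(p_1\|q_1)\big).$$

The normalized mixture $m$ of their $n$-fold products has $D(p\|m)\le nR_n(p_1)$. Apply (1.5) with $\mathcal F$ the family of all memoryless sources with densities. The result is a new list whose minimum complexity estimate satisfies, for every $p_1$,

$$E\,d_H^2(p_1,\hat p_1)+\frac{E\hat L}n\le c\Big(R_n(p_1)+\frac1n\Big).\tag{5.2}$$

Its redundancy exceeds that of the mixture by at most $c\log^2(2+nR_n(p_1))$. The new list may contain candidates that were not on the old one.

## VI. The Main Results

The first two theorems concern compression alone. The last two concern compression together with estimation.

*Theorem 1 (Redundancy of saturated lists):* Let $\mathcal F$ be any family and $m$ any probability density. Take a list in $\mathcal F$ that is $3/2$-saturated for $m$, which exists by Proposition 3. Then for every $p\in\mathcal F$ with $D=D(p\|m)<\infty$,

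$$\Delta(p)\le D+\log(1+D)+2.\tag{6.1}$$

If $\log(p/m)$ has finite standard deviation $\sigma$ under $p$, then also

$$\Delta(p)\le D+\log(1+\sigma)+4.\tag{6.2}$$

Applying (6.1) to codes that approach the minimax redundancy gives the following.

*Corollary to Theorem 1:* Every family with $C=C(\mathcal F)<\infty$ has $C\le T(\mathcal F)\le C+\log(1+C)+2$.

*Theorem 2 (Necessity of the logarithm):* For every $n\ge1$ and $C>0$ there is a countable family $\mathcal F$ of memoryless sources, observed for $n$ letters, with $C(\mathcal F)=C$ and

$$T(\mathcal F)\ge C+\log(1+C)-1.\tag{6.3}$$

*Theorem 3 (Compression and estimation by one list):* Let $\mathcal F$ be any family and $m$ any probability density. Fix $0<\eta\le1$ and $k\ge1$. There is a list in $\mathcal F$ such that, for every $p\in\mathcal F$ with $D=D(p\|m)<\infty$,

$$\Delta(p)\le D+\tau,\tag{6.4}$$

$$E_p\hat L\le(1+\eta)(D+\tau)+k,\tag{6.5}$$

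$$E_p\,d_B(p,\hat p)\le(2+\eta)(D+\tau)+k,\tag{6.6}$$

where

$$\tau=\frac{50}\eta\,\log\Big(30\Big(1+\frac Dk\Big)\Big)\,\log\frac{10(k+D)}\eta.\tag{6.7}$$

*Corollary to Theorem 3:* There is an absolute constant $c$ for which the following hold.

a) For every $\mathcal F$ and $m$, some list in $\mathcal F$ satisfies (1.5) for all $p\in\mathcal F$.

b) If $C=C(\mathcal F)<\infty$, some list in $\mathcal F$ satisfies, for all $p\in\mathcal F$,

$$\Delta(p)\le C+c\log(2+C),\qquad E_p\hat L+E_p\,d_B(p,\hat p)\le c(1+C).\tag{6.8}$$

For a), take $\eta=k=1$. For b), take $\eta=1$, $k=1+C$, and a code with $\sup_pD(p\|m)\le1+C$.

*Theorem 4 (Necessity of the squared logarithm):* For every $K\ge1$ there are pairs $(\mathcal F,m)$, with $\bar D=\sup_{p\in\mathcal F}D(p\|m)$ finite and arbitrarily large, that have the following property. If a list in $\mathcal F$ satisfies

$$E_p\,d_B(p,\hat p)\le K\big(1+D(p\|m)\big)\qquad\text{for all }p\in\mathcal F,\tag{6.9}$$

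then for some $p\in\mathcal F$,

$$\Delta(p)\ge D(p\|m)+\frac{\log^2\bar D}{27\log(11K)}.\tag{6.10}$$

*Remarks:*

a) Theorem 3 does not say that every list satisfying Kraft's inequality estimates well. It says that every code can be replaced by one that does, at small cost.

b) The leading factor $2+\eta$ in (6.6) cannot be brought below 2 by any estimator with values in $\mathcal F$. On $[0,1]^{\mathbb N}$ with the uniform measure $\nu$, let $p_\theta(x)=e^D1\{x_\theta\le e^{-D}\}$ for $\theta=1,2,\ldots$, and let $m=1$. Distinct members have divergence $d_B=2D$. Also $P_\theta\{\hat p=p_\theta\}\le e^D\nu\{\hat p=p_\theta\}$, which tends to zero as $\theta\to\infty$.

c) For a family of processes, the lists of Theorem 1 for $n=1,2,\ldots$ can be merged by adding $2\log(n+1)$ to the lengths in the $n$th. One list then satisfies (6.1) at all sample sizes with this extra term. We do not claim the same for the risk bound (6.6).

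d) The families in Theorem 4 are general families of distributions for $X$. We do not know whether the squared logarithm is needed for memoryless families when the loss is the squared Hellinger distance between marginals.

## VII. Proofs

*Proof of Theorem 1:* Let $\kappa=3/2$. Fix $p\in\mathcal F$ and put $Y=(Z_p-\log\kappa)^+$. By (4.2), $E_m(Y-z)^+\le e^{-z}$ for $z\ge0$. For $0<\beta<1$ and $y\ge0$, Taylor's formula gives

$$e^{\beta y}=1+\beta y+\beta^2\int_0^\infty e^{\beta z}(y-z)^+\,dz.$$

Therefore

$$E_me^{\beta Y}\le1+\beta+\frac{\beta^2}{1-\beta}=\frac1{1-\beta}.\tag{7.1}$$

Let $\tilde p$ be any probability density with $\tilde D=D(\tilde p\|m)<\infty$, and let $y=E_{\tilde p}Y$. Jensen's inequality gives

$$\beta y-\tilde D\le\log E_me^{\beta Y}\le\log\frac1{1-\beta}.$$

So $y$ is finite. If $y>1$, the choice $\beta=1-1/y$ yields

$$y-1-\log y\le\tilde D.\tag{7.2}$$

Put $u=1+\tilde D$ and $y_0=u+\log u+\frac12$. Since $\log u\le e^{-1/2}u-\frac12$, we have $y_0\le(1+e^{-1/2})u\le e^{1/2}u$. Hence $y_0-1-\log y_0\ge\tilde D$. The left side of (7.2) is increasing for $y\ge1$, so $y\le y_0$. Because $Z_p^+\le Y+\log\kappa$ and $\log\kappa<\frac12$,

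$$E_{\tilde p}Z_p^+\le\tilde D+\log(1+\tilde D)+2.\tag{7.3}$$

The case $\tilde p=p$ proves (6.1).

For (6.2), let $J=\lfloor\log(p/m)\rfloor$ and $\pi_j=P\{J=j\}$. On $\{J=j\}$ we have $p\le e^{j+1}m$. By (4.2), for any $z$,

$$E_p\big(Z_p1\{J=j\}\big)\le\pi_jz+\kappa e^{j+1-z}.$$

Take $z=j+1+\log(\kappa/\pi_j)$ and sum over $j$ with $\pi_j>0$. With $H$ denoting entropy, this gives

$$\Delta(p)\le D+H(J)+2+\log\kappa.\tag{7.4}$$

The standard deviation of $J$ is at most $\sigma+\frac12$. Adding an independent uniform variable on $[0,1]$ produces a variable with differential entropy $H(J)$ and variance at most $(1+\sigma)^2$. So $H(J)\le\log(1+\sigma)+\frac12\log2\pi e$. Finally, $2+\log\kappa+\frac12\log2\pi e<4$. □

*Proof of Theorem 2:* Let $\gamma$ be the gamma distribution with shape $1/n$ and scale $C$. Let $\mu$ be the probability measure equal to $e^{-y}\gamma(dy)$ on $[0,\infty)$, with its remaining mass at an extra point $*$. Put $f(y)=e^y$ and $f(*)=0$.

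A letter is a sequence $(y_1,y_2,\ldots)$, with the infinite product of $\mu$ as reference measure. Source $\theta$ has letter density $f(y_\theta)$, for $\theta=1,2,\ldots$. Let $\nu$ be the reference measure for $n$ letters, and let $R_\theta=p_\theta(X)$ be the likelihood of source $\theta$.

Under $\nu$ the $R_\theta$ are independent with mean one. Under $P_\theta$ they remain independent, $\log R_\theta$ is exponential with mean $C$, and the other laws are unchanged. For $t\ge1$,

$$\nu\{R_\theta\ge t\}=\int_{\log t}^\infty e^{-y}\frac{e^{-y/C}}C\,dy\le\frac1{(1+C)t}.\tag{7.5}$$

The final bound also holds for $0<t<1$, since $R_\theta$ takes no values in $(0,1)$.

The code $m=1$ has redundancy $C$ at every source. Conversely, the average redundancy of any code over the first $N$ sources is at least that of their uniform mixture. By Jensen's inequality the latter is

$$C-E_1\log\frac{R_1+\cdots+R_N}N\ge C-E_1\log\Big(1+\frac{R_1}N\Big),$$

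which tends to $C$. Thus $C(\mathcal F)=C$.

Now take any list. Let $w_\theta$ be the largest weight given to source $\theta$, or zero if it is absent. Put $b=1/(1+C)$ and $G_\theta=\sup_{j\ne\theta}w_jR_j$. Then

$$\log g\le\log b+\log^+(G_\theta/b)+\log^+(w_\theta R_\theta/b).\tag{7.6}$$

By (7.5) and the union bound, $P_\theta\{G_\theta>bu\}\le1/u$. So the second term on the right has mean at most one under $P_\theta$. The mean of the third tends to zero as $\theta\to\infty$, because $w_\theta\to0$. Since $\Delta(p_\theta)=C-E_\theta\log g$, (6.3) follows. □

The next lemma imitates a code by candidates of limited complexity. The greedy covering of level sets of likelihood ratios is as in [11].

*Lemma 1:* Let $h\ge0$ have $\int h\le1$. Let $k\ge0$ and $b>0$ satisfy $k+b+2\le e^b$. There is a finite list in $\mathcal F$, possibly empty, with all lengths at most $k+3b$, whose envelope $g$ satisfies

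$$P\{p\le e^kh\ \text{ and }\ g<e^{-3b}h\}\le4e^{-b}\qquad\text{for all }p\in\mathcal F.\tag{7.7}$$

The envelope of an empty list is zero.

*Proof:* There are at most $e^b$ integers $t$ with $-\lceil b\rceil\le t\le\lfloor k\rfloor$. For each $t$, choose members $q$ of $\mathcal F$ in succession. Continue as long as some set $\{q\ge e^th\}$ has $h$-mass at least $e^{-2b-t}$ outside the sets already chosen for this $t$.

At most $e^{2b+t}$ members are chosen. Give each the length $3b+t$. Their total weight is at most $e^{-b}$, so Kraft's inequality holds after summing over $t$.

Let $U_t$ be the union of the sets chosen for $t$. On $U_t$ we have $g\ge e^{-3b}h$. For any $p\in\mathcal F$, the set $\{p\ge e^th\}\setminus U_t$ has $h$-mass less than $e^{-2b-t}$. Hence

$$P\big(\{e^th\le p<e^{t+1}h\}\setminus U_t\big)\le e^{1-2b}.$$

Sum over $t$ and add $P\{p<e^{-b}h\}\le e^{-b}$. The probability in (7.7) is then at most $(e+1)e^{-b}$. □

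*Proof of Theorem 3:* The idea that many complex descriptions can be replaced by a simpler one is familiar from [12]. Here the replacement is repeated, and the lengths are arranged so that the simpler description is the one selected.

For $j=0,1,\ldots$ put

$$k_j=k(1+\eta)^j,\qquad v_j=k_j+j+4/\eta,\qquad b_j=6\log v_j.$$

Then $v_j\ge j+5$ and $k_j+b_j+2\le e^{b_j}$.

The $j$th block consists of lists $\Gamma_{j,j},\Gamma_{j,j-1},\ldots,\Gamma_{j,0}$, built in that order. Set $g_{j,j+1}=m$. Given $g_{j,i+1}$, apply Lemma 1 with $h=g_{j,i+1}$ and parameters $k_i$ and $b_j$. Call the resulting list $\Gamma_{j,i}$ and its envelope $g_{j,i}$.

The final list is the union of all the $\Gamma_{j,i}$, with the surcharge

$$c_{j,i}=4(i+4/\eta)\,b_j\tag{7.8}$$

added to the lengths in $\Gamma_{j,i}$. Its total weight is at most $\sum_j(j+1)v_j^{-96}<1$. Its envelope is $g=\sup_{0\le i\le j}e^{-c_{j,i}}g_{j,i}$. Every length in block $j$ is at most

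$$k_j+3b_j+c_{j,j}\le\ell_j,\qquad\text{where }\ell_j=24v_j\log v_j.$$

Fix $p\in\mathcal F$ with $D<\infty$, and write $Z=Z_p$. Let $A_j$ be the event that $p<e^{-b_j}g_{j,0}$, or that for some $0\le i\le j$,

$$p\le e^{k_i}g_{j,i+1}\quad\text{and}\quad g_{j,i}<e^{-3b_j}g_{j,i+1}.\tag{7.9}$$

By Lemma 1, $P(A_j)\le4(j+2)e^{-b_j}\le4v_j^{-5}$. Consequently,

$$\sum_j\ell_jP(A_j)\le96\sum_j\frac{\log v_j}{v_j^4}\le96\int_4^\infty\frac{\log v}{v^4}\,dv<1.\tag{7.10}$$

We first bound the redundancy. Let $V=\log(p/m)$ and $s_j=3b_j+c_{j,j}$. If $k_j\ge V$ and $A_j$ does not occur, the case $i=j$ of (7.9) shows that $g_{j,j}\ge e^{-3b_j}m$. Then $Z\le V+s_j$.

Let $J$ be the least $j$ with $k_j\ge V$. Almost surely only finitely many $A_j$ occur. Using the first $j\ge J$ for which $A_j$ does not occur, we obtain

$$Z^+\le V^++s_J+\sum_js_{j+1}1_{A_j}.\tag{7.11}$$

Since $v_{j+1}\le2v_j$ and $v_j\ge5$, we have $s_{j+1}\le\ell_{j+1}\le3\ell_j$. By (7.10), the last sum has mean less than 3.

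To bound $s_J$, put $u=1+V^+/k$. The definition of $J$ gives $k_J\le2ku$ and $J\le1+(2/\eta)\log u$. Hence

$$J+1+4/\eta\le(2/\eta)\log(21u),\qquad v_J\le7ku/\eta,$$

and therefore

$$s_J\le24(J+1+4/\eta)\log v_J\le\frac{48}\eta\log(21u)\log\frac{7ku}\eta.\tag{7.12}$$

By (3.3), $EV^+\le D+1/e$, so $Eu\le(1+1/e)(1+D/k)$. The function $\log^2$ is concave on $[e,\infty)$. The Cauchy–Schwarz and Jensen inequalities applied to (7.12) thus give $Es_J\le\frac{48}{50}\tau$. Since $\tau>300$, (7.11) yields

$$EZ^+\le D+\frac1e+\frac{48}{50}\tau+3\le D+\tau-1.\tag{7.13}$$

This proves (6.4). It also shows that $g(X)>0$ almost surely.

Next we bound the length of the estimate. Suppose the selected entry lies in $\Gamma_{j,i}$ and $A_j$ does not occur. Then

$$Z=\log\frac p{g_{j,i}}+c_{j,i},\qquad\hat L\le k_i+3b_j+c_{j,i},\qquad\eta c_{j,i}\ge16b_j.$$

If $i\ge1$, the selected entry is at least as good as every entry of $\Gamma_{j,i-1}$, whose surcharge is smaller by $4b_j$. So $g_{j,i-1}\le e^{-4b_j}g_{j,i}<e^{-3b_j}g_{j,i}$. Because (7.9) fails at index $i-1$, we must have $p>e^{k_{i-1}}g_{j,i}$. It follows that

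$$(1+\eta)Z>k_i+c_{j,i}+16b_j\ge\hat L.$$

If $i=0$, then $Z\ge c_{j,0}-b_j$, and so

$$(1+\eta)Z\ge c_{j,0}+14b_j\ge\hat L-k.$$

Allowing for the exceptional events, we have almost surely

$$\hat L\le(1+\eta)Z^++k+\sum_j\ell_j1_{A_j}.\tag{7.14}$$

Now (7.10) and (7.13) give (6.5), and Proposition 1 gives (6.6). □

Theorem 4 is proved in the Appendix.

## VIII. Remarks on Regression and Lossy Coding

Consider regression at $n$ fixed design points, with independent normal errors of known variance $\sigma^2$. Let the mean vector $f$ range over any subset of $R^n$. The criterion (1.1) is penalized least squares with penalty $2\sigma^2L(f)$, and $d_B=\|f-\hat f\|^2/(4\sigma^2)$. Given any code for the responses, Theorem 3 provides a list with redundancy at most $D+\tau$ and

$$E\|f-\hat f\|^2\le4\sigma^2\big((2+\eta)(D+\tau)+k\big).\tag{8.1}$$

No bound on the regression functions is needed.

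The compression bound also extends beyond likelihood. Let $\ell(a,x)$ be a finite nonnegative loss, measurable in $x$, for $a$ in any nonempty set of actions. Apply Proposition 3 to the functions $m(x)e^{-\ell(a,x)}$, which have integral at most one. The derivation of (7.3) uses only saturation. Hence there are actions $a_i$ and lengths $L_i$ satisfying Kraft's inequality such that

$$E_p\Big(\min_i\big(L_i+\ell(a_i,X)\big)-\ell(a,X)\Big)^+\le D+\log(1+D)+2\tag{8.2}$$

for every action $a$ and every density $p$ with $D=D(p\|m)<\infty$.

For instance, let $a$ be a variable-rate quantizer, and let $\ell$ be its codelength plus a positive multiple of the distortion. The minimum in (8.2) is then the cost of a two-stage lossy code of the kind studied by Chou, Effros, and Gray [23]. For any finite nonnegative distortion measure, its excess over the best quantizer for the source is bounded in terms of the lossless redundancy alone.

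## IX. Conclusion

Requiring a description to name a member of the model costs at most the logarithm of the redundancy plus a constant, and this bound is attained up to a constant. For a cost of the order of the squared logarithm, the law named by the shortest description has Bhattacharyya risk of the order of one plus the redundancy, at every member of the family. For general families that order of cost is also necessary. With a suitable list, then, the unmodified minimum complexity criterion matches any given code to first order as the redundancy grows, and estimates at the corresponding rate.

## Appendix
## Details on the Squared Logarithm

Here we prove Theorem 4. The family is arranged on a tree. To satisfy (6.9), a list must give each generation much more weight than the one before, and Kraft's inequality then leaves little weight for the first generation.

Let $J$ be a large integer and put

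$$A=\lceil8K\rceil+2\le11K,\qquad\ell=A^J,\qquad N=\ell^\ell,\qquad s_i=A^{J-i}\ell^2\quad(1\le i\le J).$$

Take the construction in the proof of Theorem 2 with $n=1$ and $C=\ell$, and keep the first $N$ sources. This gives a probability space $(\Omega,\nu_0)$ with likelihoods $R_1,\ldots,R_N$ and corresponding distributions $P_1,\ldots,P_N$.

Let $u_1,\ldots,u_N\ge0$ have sum $U$, and let $t>0$. We have $P_\theta\{u_\theta R_\theta\ge t\}\le(u_\theta/t)^{1/\ell}$. Using (7.5) for the other indices, and then concavity,

$$\frac1N\sum_\theta P_\theta\Big\{\max_ju_jR_j\ge t\Big\}\le\frac U{\ell t}+\Big(\frac U{Nt}\Big)^{1/\ell}\le\frac12\qquad\text{if }U\le\ell t/4.\tag{A.1}$$

The last step uses $(\ell/N)^{1/\ell}\le2/\ell\le1/4$.

Next let $\log R$ be exponential with mean $\ell$. Apply Jensen's inequality first to the indices $j\ne\theta$ and then to the average over $\theta$. This gives

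$$\frac1N\sum_\theta E_\theta\log\max_ju_jR_j\le\log U+E\log\Big(1+\frac RN\Big)\le\log U+\log2+1,\tag{A.2}$$

since $E\log^+(R/N)=\ell N^{-1/\ell}=1$.

Consider the $N$-ary tree with depths $0,\ldots,J$. Denote the root by $o$ and the $\theta$th child of a node $a$ by $a\theta$. The data are $X=(v,y,\omega)$, where $v$ is a node, $y\in[0,1]$, and $\omega\in\Omega$. The reference measure is the product of counting measure, Lebesgue measure, and $\nu_0$.

For each node $a\theta$ at depth $i\ge1$, and each Borel set $S\subset[0,1]$ of measure $e^{-s_i}$, the family $\mathcal F$ contains

$$p_{a\theta,S}(v,y,\omega)=\tfrac12e^{s_i}1_S(y)\big(1\{v=a\}R_\theta(\omega)+1\{v=a\theta\}\big).\tag{A.3}$$

Let $m=1/((J+1)N^i)$ at nodes of depth $i$. Then

$$D(p_{a\theta,S}\|m)=s_i+\log\frac{J+1}2+\Big(i-\frac12\Big)\log N+\frac\ell2.$$

For large $J$, every member at depth $i$ therefore has $1+D\le2s_i$, and $\ell^2\le\bar D\le\ell^3$.

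Take a list that satisfies (6.9). For a node $v$ at depth $i\ge1$, let $u_v(y)$ be the supremum of $e^{-L}e^{s_i}1_S(y)$ over the entries $(p_{v,S},L)$, or zero if there are none. Put $u_o=0$ and

$$U_a=\sum_\theta u_{a\theta},\qquad H=\sum_vu_v.$$

Kraft's inequality gives $\int_0^1H\le1$. At a node $a$ of depth less than $J$, the envelope is

$$g(a,y,\omega)=\tfrac12\max\Big(u_a(y),\ \max_\theta u_{a\theta}(y)R_\theta(\omega)\Big).\tag{A.4}$$

We claim that for each node $a$ at depth $1\le i<J$, the set

$$B_a=\{y:U_a(y)<\ell u_a(y)/4\}$$

has measure less than $e^{-s_{i+1}}$. Otherwise choose $S\subset B_a$ with exactly that measure. Apply (A.1) with $t=u_a(y)$ and integrate over $y\in S$. For some $\theta$, with probability at least $1/4$ under $p_{a\theta,S}$, the data fall at node $a$ and the first term in (A.4) is strictly the largest. The estimate is then of the form $p_{a,S'}$.

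The affinity $\int\sqrt{pq}$ of two densities is at most that of their $y$-marginals. For $p_{a\theta,S}$ and $p_{a,S'}$ the latter is at most $e^{-(s_i-s_{i+1})/2}$. So the risk is at least

$$\frac{s_i-s_{i+1}}4=\frac{A-1}4\,s_{i+1}>2Ks_{i+1}.$$

This contradicts (6.9) and proves the claim.

For large $J$, the union of the sets $B_a$ has measure at most $N^Je^{-\ell^2}\le1/2$. Outside this union, the sum of $u_v(y)$ over a generation grows by a factor of at least $\ell/4$ at each step from depth 1 to depth $J$. Thus $U_o\le(4/\ell)^{J-1}H$ there. By Markov's inequality, $H\le4$ outside a set of measure at most $1/4$. We can therefore choose a set $S$ of measure $e^{-s_1}$ on which

$$H\le4,\qquad U_o\le\delta,\qquad\text{where }\delta=4(4/\ell)^{J-1}.\tag{A.5}$$

Draw $\theta$ uniformly from $\{1,\ldots,N\}$, and then draw the data from $p_{o\theta,S}$. With probability $1/2$ the data fall at the root. There $g/m=\frac{J+1}2\max_ju_{oj}(y)R_j$. By (A.2) and (A.5), the conditional mean of $\log(g/m)$ is at most $\log(J+1)+\log\delta+1$.

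Otherwise the data fall at $o\theta$, and $\omega$ has distribution $\nu_0$. Given $y$, the conditional mean of $g/m$ is then at most

$$\frac1N\sum_\theta\frac{(J+1)N}2\big(u_{o\theta}(y)+U_{o\theta}(y)\big)\le\frac{J+1}2H(y)\le2(J+1).$$

So the conditional mean of $\log(g/m)$ is at most $\log(2(J+1))$.

Since $\Delta(p)-D(p\|m)=E_p\log(m/g)$, some $\theta$ satisfies

$$\Delta(p_{o\theta,S})-D(p_{o\theta,S}\|m)\ge\frac{J-1}2\log\frac\ell4-\log(J+1)-2\ge\frac J3\log\ell$$

for large $J$. Finally, $J=\log\ell/\log A$ and $\log\ell\ge\frac13\log\bar D$. This proves (6.10). □

## References

[1] J. Rissanen, "Modeling by shortest data description," *Automatica*, vol. 14, pp. 465–471, 1978.

[2] C. S. Wallace and D. M. Boulton, "An information measure for classification," *Comput. J.*, vol. 11, pp. 185–194, 1968.

[3] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

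[4] A. R. Barron, J. Rissanen, and B. Yu, "The minimum description length principle in coding and modeling," *IEEE Trans. Inform. Theory*, vol. 44, pp. 2743–2760, 1998.

[5] P. D. Grünwald, *The Minimum Description Length Principle*. Cambridge, MA: MIT Press, 2007.

[6] C. S. Wallace and D. M. Boulton, "An invariant Bayes method for point estimation," *Classification Soc. Bull.*, vol. 3, no. 3, pp. 11–34, 1975.

[7] T. Zhang, "From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, pp. 2180–2210, 2006.

[8] P. Grünwald and T. Roos, "Minimum description length revisited," arXiv:1908.08484, 2019.

[9] C. S. Wallace and P. R. Freeman, "Estimation and inference by compact coding," *J. Roy. Statist. Soc. B*, vol. 49, pp. 240–265, 1987.

[10] C. S. Wallace, *Statistical and Inductive Inference by Minimum Message Length*. New York: Springer, 2005.

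[11] D. Ryabko, "On asymptotic and finite-time optimality of Bayesian predictors," *J. Mach. Learn. Res.*, vol. 20, 2019.

[12] N. K. Vereshchagin and P. M. B. Vitányi, "Kolmogorov's structure functions and model selection," *IEEE Trans. Inform. Theory*, vol. 50, pp. 3265–3290, 2004.

[13] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inform. Theory*, vol. 56, pp. 438–449, 2010.

[14] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, pp. 6967–6978, 2018.

[15] D. Haussler, "A general minimax result for relative entropy," *IEEE Trans. Inform. Theory*, vol. 43, pp. 1276–1280, 1997.

[16] A. R. Barron, C. Huang, J. Q. Li, and X. Luo, "The MDL principle, penalized likelihoods, and statistical risk," in *Festschrift in Honor of Jorma Rissanen*. Tampere, Finland, 2008.

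[17] W. D. Brinda and J. M. Klusowski, "Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties," *IEEE Trans. Inform. Theory*, vol. 64, pp. 2727–2741, 2018.

[18] G. E. Farr and C. S. Wallace, "The complexity of strict minimum message length inference," *Comput. J.*, vol. 45, pp. 285–292, 2002.

[19] R. Bell and T. M. Cover, "Game-theoretic optimal portfolios," *Management Sci.*, vol. 34, pp. 724–733, 1988.

[20] J. Q. Li, "Estimation of mixture models," Ph.D. dissertation, Yale Univ., New Haven, CT, 1999.

[21] M. Larsson, A. Ramdas, and J. Ruf, "The numeraire e-variable and reverse information projection," *Ann. Statist.*, vol. 53, 2025.

[22] I. Csiszár and P. C. Shields, "Redundancy rates for renewal and other processes," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2065–2072, 1996.

[23] P. A. Chou, M. Effros, and R. M. Gray, "A vector quantization approach to universal noiseless coding and quantization," *IEEE Trans. Inform. Theory*, vol. 42, pp. 1109–1138, 1996.
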